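# The Price of a Nonlinear Link: Minimax Operator-Norm Rates and Optimal Burn-In for One-Bit Matrix Completion

Claude

*Autonomous unpublished manuscript*

**Abstract.** In linear trace regression, the optimal operator-norm error does not depend on the rank. `GL-LowPopArt` (Lee et al., 2026) extends this rank-free rate to generalized linear models, but only after a long burn-in. We determine how much burn-in is needed in one-bit completion of a $d\times d$ matrix of rank $r$ from $N$ uniform samples. For incoherent matrices with $r\le\sqrt d$ and **every smooth non-affine link**, the minimax operator-norm error is $\sqrt{d^3/N}+rd^2/N$ up to logarithms. The rank-free rate therefore starts at $N\approx r^2d$, although the model has only about $rd$ parameters. Without incoherence, the logistic link makes the operator norm almost as hard as the Frobenius norm until $N\asymp d^2\log r$. Both obstructions disappear when arms may be repeated: a nonadaptive scheme with the same marginal design is rank-free for every arm-set and every sample size. As a consequence, the minimax Borda regret of bilinear dueling bandits with bounded logits is $\min\{T,(dT)^{2/3}\}$ up to a logarithm, whatever the rank.

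## 1 INTRODUCTION

Low-rank matrices are often observed only through binary responses, such as clicks, votes or pairwise comparisons. Many uses of an estimate require accuracy in operator norm. This norm controls singular subspaces and all bilinear scores $u^\top\Theta v$ at once, which is why it drives low-rank bandit algorithms (Jang et al., 2024). With linear observations, the optimal operator-norm error does not depend on the rank $r$, and it is smaller than the Frobenius error by a factor $\sqrt r$. We ask whether this survives a nonlinear link.

**Problem Setting.** In generalized trace regression, pulling an arm $X$ returns a response $y$ with mean $\mu(\langle X,\Theta_\star\rangle)$. The function $\mu$ is known, and we call it the link. Our main focus is *one-bit matrix completion under uniform sampling*. Here $\Theta_\star\in\mathbb R^{d\times d}$, and the learner observes $N$ independent triples
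$$
(i_t,j_t)\sim\mathrm{Unif}([d]^2),\qquad y_t\sim\mathrm{Ber}\big(\mu((\Theta_\star)_{i_tj_t})\big).
$$
The *minimax error* $\varepsilon_N(\mathcal C)$ of a class $\mathcal C$ is the infimum of all $\varepsilon$ for which some estimator satisfies $\mathbb P(\|\widehat\Theta-\Theta_\star\|_{\rm op}\le\varepsilon)\ge4/5$ for every $\Theta_\star\in\mathcal C$.

**Related Works.** For an affine link, the operator-norm rate is $\sqrt{d^3/N}$ up to a logarithm once $N\gtrsim d\log d$ (Koltchinskii et al., 2011; Lounici, 2011). Jang et al. (2024) give a rank-free bound for general designs. For nonlinear links, the classical results concern the Frobenius norm, where the rate is $\sqrt{rd^3/N}$ up to a logarithm (Davenport et al., 2014; Klopp et al., 2015). Later work treats entrywise errors, row-wise errors and linear functionals (Chen and Li, 2024; Cui and Xu, 2026; Li et al., 2026).

The closest work is Lee et al. (2026). Their two-stage estimator has a rank-free error that depends on the curvature at $\Theta_\star$, provided that its first stage is very accurate. For matrix completion, their sufficient condition amounts to $N\gtrsim r^4d^9$. They suggest that some warm-up is needed and leave this open.

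In unstructured models, higher-order corrections can often remove the bias behind such conditions (Lin et al., 2024; Chang and Kuchibhotla, 2026). In sparse linear regression, a second-order term is unavoidable when the design covariance is unknown (Cai and Guo, 2017). Our design is known, and the obstruction comes from the link alone.

**Main Contributions.** To our knowledge, no previous lower bound separates nonlinear from affine links in operator norm. Our results are as follows.

- We determine the ***minimax operator-norm rate*** for incoherent matrices (Theorems 3.1 and 4.1). For $r\le\sqrt d$ and $N\ge rd\log d$,
$$
\varepsilon_N\ \asymp_{\log}\ \sqrt{\frac{d^3}{N}}+\mathbb 1[\mu\text{ is not affine}]\,\frac{rd^2}{N}.\tag{1}
$$
The optimal burn-in for a non-affine link is thus $r^2d$. Our estimator keeps the instance-wise leading term of Lee et al. and needs no assumption on singular values. (Sections 3 and 4)

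- Without incoherence, we show that ***the operator norm is almost as hard as the Frobenius norm*** (Theorem 4.2). For the logistic link and $rd\le N=o(d^2\log r)$, we have $\varepsilon_N^2\ge r^{1-o(1)}d^3/N$ as $r\to\infty$. (Section 4)

- We show that ***repeating arms removes the burn-in*** for every arm-set (Theorem 5.1). Two nonadaptive schemes with the same marginal design can therefore have polynomially different minimax errors. (Section 5.1)

- We determine the ***minimax Borda regret*** of bilinear dueling bandits in its dependence on dimension, rank and horizon (Theorem 5.2). Lee et al. left the lower bound open. (Section 5.2)

## 2 TECHNICAL PRELIMINARIES

**Notation.** A *rectangle* is a set $R=S\times T$ with nonempty $S,T\subseteq[d]$, and $\|A\|_R^2:=\sum_{(i,j)\in R}A_{ij}^2$. We write $A_S$ for the rows of $A$ indexed by $S$, $\circ$ for the entrywise product, and $d_H$ for Hamming distance. The constants $C,c$ are universal. The constants $C_\mu$, and those hidden by $\lesssim$, depend only on $\mu$ and on the constant $K$ below. The subscript $\log$ also hides powers of $\log N$. Throughout, $d\ge2$ and $r\le d$.

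**Assumptions.**

> **Assumption 1.** The link $\mu$ is $C^2$ on $[-1,1]$, with $\dot\mu>0$, and $|\langle X,\Theta_\star\rangle|\le1$ for every arm. Given the arms, the responses are independent and have fourth central moments at most a known constant $K$. For binary responses, $\mu$ takes values in $(0,1)$.

Any other bound on $|\langle X,\Theta_\star\rangle|$ reduces to this one by rescaling the argument of $\mu$.

> **Definition 2.1.** The *bounded class* $\mathcal B_r$ consists of the $d\times d$ matrices of rank at most $r$ with entries in $[-1,1]$. For $\nu\ge1$, the *incoherent class* $\mathcal I_{r,\nu}$ consists of those $\Theta\in\mathcal B_r$ whose row-space and column-space projections have all diagonal entries at most $\nu r/d$.

Let $I(z):=\dot\mu(z)^2/(\mu(z)(1-\mu(z)))$ be the Fisher information of one binary response, and put
$$
\mathrm{GL}_\star:=d^2\max\Big\{\max_i\sum_j\frac1{I((\Theta_\star)_{ij})},\ \max_j\sum_i\frac1{I((\Theta_\star)_{ij})}\Big\}\asymp d^3 .
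$$
For the logistic link, this is the GL-Design objective of Lee et al. at the uniform design.

## 3 `Rect-LowPopArt`: AN ESTIMATOR WITH OPTIMAL BURN-IN

### 3.1 Overview of `Rect-LowPopArt`

As in Lee et al., we build a pilot $\Theta_0$ and correct it once with fresh data. The new ingredient is a pilot that is accurate on every rectangle simultaneously.

For a rectangle $R$ and a finite set $\mathcal F\subset[-1,1]^R$, the *fit on $R$ over $\mathcal F$* is a minimizer over $f\in\mathcal F$ of $\sum_{t:(i_t,j_t)\in R}(y_t-\mu(f_{i_tj_t}))^2$. A *net* is a smallest $(1/N)$-net in Frobenius norm.

> **Algorithm 1: `Rect-LowPopArt`.** The input is $r,\nu,\delta$. Split the sample into three parts of size $n=\lfloor N/3\rfloor$. Put $q=n/d^2$ and $\Lambda=\log(N/\delta)$.
>
> *Stage I: rectangle-wise pilot.*
>
> 1. On the first part, let $\Theta_1$ be the fit on $[d]^2$ over a net of $\mathcal B_r$. Let $V\in\mathbb R^{d\times r}$ have orthonormal columns whose span contains the row space of $\Theta_1$.
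> 2. For $|S|\le|T|$ and $k\ge0$, obtain $\mathcal F(S,T,k)$ by clipping to $[-1,1]$ the entries of a net of
> $$\{AV_T^\top+M:\ A\in\mathbb R^{S\times r},\ M\in\mathbb R^{S\times T},\ \mathrm{rank}(M)\le k,\ \|A\|_F,\|M\|_F\le d\}.$$
> 3. On the second part, compute the fit on $S\times T$ over $\mathcal F(S,T,k)$ and assign it a tolerance $\beta$, in each of these cases:
>    - **Rows:** $|S|=1$ and $T=[d]$, with $k=0$ and $\beta=C_\mu\nu r^2\Lambda/q$.
>    - **Rectangles:** $|S|\le|T|\le\nu r^2|S|$, with $k=\lfloor r\sqrt{\nu|S|/|T|}\rfloor$ and $\beta=C_\mu r\sqrt{\nu|S||T|}\,\Lambda/q$.
>
>    Repeat with rows and columns exchanged.
> 4. Choose $\Theta_0\in[-1,1]^{d\times d}$ with $\|\Theta_0-\hat f\|_R^2\le\beta$ for every fit $(R,\hat f,\beta)$ of step 3. If there is none, take $\Theta_0=0$.
>
> *Stage II: one-step correction.*
>
> 5. Summing over the third part, return
> $$\widehat\Theta=\Theta_0+\frac1q\sum_t\frac{y_t-\mu((\Theta_0)_{i_tj_t})}{\dot\mu((\Theta_0)_{i_tj_t})}\,e_{i_t}e_{j_t}^\top .$$

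> **Theorem 3.1 (Error Rate of `Rect-LowPopArt`).** Let $N\ge3d$, $\delta\in(0,1/2)$ and $\Theta_\star\in\mathcal I_{r,\nu}$. With probability at least $1-\delta$,
> $$\|\widehat\Theta-\Theta_\star\|_{\rm op}\le C\sqrt{\frac{\mathrm{GL}_\star}{N}\log\frac{2d}\delta}+C_\mu\frac{\sqrt\nu\,rd^2}{N}\log(2d)\log\frac N\delta .$$

The best rank-$r$ approximation of $\widehat\Theta$ has at most twice this error. Stage I takes exponential time, so the theorem is a statement about statistical limits.

### 3.2 Comparison with Prior Works

Table 1 lists the sample size from which the rank-free rate holds.

| Setting | Sufficient | Necessary |
|---|---|---|
| Uniform sampling (Lee et al., 2026) | $r^4d^9$ | open |
| Uniform sampling, incoherent class **(ours)** | $\min\{r^2d,d^2\}$ | $\min\{r^2d,d^2\}$ |
| Uniform sampling, bounded class **(ours)** | $d^2$ | $d^2$ |
| Uniform arms with repetition **(ours)** | no burn-in | – |

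*Table 1: Burn-in for the logistic link, up to logarithms, when $r$ is a fixed power of $d$. The entries follow from Theorems 3.1, 4.1, 4.2 and 5.1.*

### 3.3 Proof Sketch of Theorem 3.1

Let $\Delta=\Theta_0-\Theta_\star$. The bias of Stage II is bounded entrywise by $C_\mu\Delta\circ\Delta$. Up to a logarithm, the operator norm of this nonnegative matrix is the largest value of $\|\Delta\|_{S\times T}^2/\sqrt{|S||T|}$.

A rank-$r$ fit on $S\times T$ has squared error about $r(|S|+|T|)/q$, which is too large for thin rectangles. Refitting rows on an estimated subspace, as in Chen and Li (2024), gives the bound $\nu r^2|S|/q$, which is too large for balanced ones. We interpolate between the two. By incoherence, only a few directions of the column space can be large on $S$, so a rank-$k$ correction removes most of the error due to $V$. Balancing $k$ gives $r\sqrt{\nu|S||T|}/q$ at every aspect ratio. The full proof is in Appendix B.

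## 4 MINIMAX LOWER BOUNDS FOR $\|\cdot\|_{\rm op}$

We first show that no estimator can remove the second term of Theorem 3.1.

> **Theorem 4.1 (Incoherent Matrices).** There are a universal constant $\nu_0$ and a constant $d_0=d_0(\mu)$ with the following property. If $\nu\ge\nu_0$, $d\ge d_0$ and $N\ge rd\log d$, then $\varepsilon_N(\mathcal I_{r,\nu})\gtrsim\sqrt{d^3/N}$. If moreover $\mu$ is not affine on $[-1,1]$, then
> $$\varepsilon_N(\mathcal I_{r,\nu})\gtrsim\sqrt{\frac{d^3}N}+\frac{\min\{r,\sqrt d\}\,d^2}{N}.$$

*Proof Sketch.* Under a curved link, unobserved heterogeneity shifts the mean response. This effect is classical in regression with omitted covariates (Gail et al., 1984). We place heterogeneity of rank $r-1$ and entrywise variance $\alpha^2\asymp rd/N$ on a hidden set of columns. We then shift those columns by $t\asymp\pm\alpha^2$, so that their mean response is unchanged. The shift has operator norm of order $\alpha^2d$, so a more accurate estimator would reveal the hidden set.

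To show that the data cannot reveal it, we use the second moment method, as for spiked matrices (Banks et al., 2018). The difficulty is that the overlap of two copies is nonlinear and the rank grows. Two applications of the Maurey–Pisier inequality reduce the overlap to a Gaussian bilinear form. See Appendix C. ∎

For fixed $\nu\ge\nu_0$, Theorems 3.1 and 4.1 give (1) when $\mu$ is not affine. When $\mu$ is affine, Stage II with $\Theta_0=0$ is unbiased, and Lemma A.1 gives the matching upper bound.

**Local Nature.** The hard instances lie within $O(\sqrt{rd\log d/N})$, entrywise, of one constant matrix. The curvature is nearly constant there, so the obstruction does not come from a flat link or an ill-conditioned Hessian.

Without incoherence, the loss is much larger.

> **Theorem 4.2 (Bounded Matrices).** Let $\mu(z)=(1+e^{-z})^{-1}$.
>
> (a) For every $a\in(0,1)$ there are $c_a,r_a>0$ such that, if $r\ge r_a$ and $rd\le N\le c_ad^2\log r$, then
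> $$\frac{r^{1-a}d^3}{128N}\le\varepsilon_N(\mathcal B_r)^2\lesssim\frac{rd^3\log N}{N}.$$
> (b) If $N\ge Cd^2\log d$, then $\varepsilon_N(\mathcal B_r)^2\lesssim d^3\log N/N$ for every $r$.

*Proof Sketch.* For (a), we split part of each column into $r$ constant cells, each of which is sampled only a few times. The data then depend only on low moments of the success probabilities, and these do not determine the mean logit. This is the moment-matching method of Lepski et al. (1999) and Wu and Yang (2016). In (b), every entry is sampled often enough to estimate its logit almost without bias. See Appendix D. ∎

**Requirement on $N$.** The upper bound in (a) also holds in Frobenius norm. On the bounded class, then, a rank-free guarantee can begin only when there are more samples than entries.

## 5 `Rep-LowPopArt` AND ITS APPLICATION

### 5.1 Removing the Burn-In by Repeating Arms

We return to general arms $X\in\mathbb R^{d_1\times d_2}$ and general responses. Let $\pi$ be a design for which $V(\pi)=\mathbb E_\pi[\mathrm{vec}(X)\mathrm{vec}(X)^\top]$ is invertible, and define
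$$
A_X:=\mathrm{vec}^{-1}\big(V(\pi)^{-1}\mathrm{vec}(X)\big),\qquad D(\pi):=\max\{\|\mathbb E A_XA_X^\top\|_{\rm op},\|\mathbb E A_X^\top A_X\|_{\rm op}\}.
$$
This is the linear design objective of Jang et al. (2024). It equals $d^3$ for uniform matrix completion. It is at most $\max\dot\mu$ times the GL-Design objective, because the Hessian defining the latter is at most $(\max\dot\mu)V(\pi)$.

We combine their estimator with multilevel debiasing (Giles, 2008; Blanchet and Glynn, 2015). Fix a $C^2$ extension $\psi:\mathbb R\to\mathbb R$ of $\mu^{-1}$ such that $\psi,\dot\psi,\ddot\psi$ are bounded.

> **Algorithm 2: `Rep-LowPopArt`.** Let $n_\ell=\lfloor N2^{-3\ell/2}/4\rfloor$. For each $\ell\ge0$ with $n_\ell\ge1$:
>
> 1. Draw $n_\ell$ arms independently from $\pi$, and pull each of them $2^\ell$ times.
> 2. For each arm, set $w=\psi(y)$ if $\ell=0$. Otherwise, let $\bar y',\bar y''$ be the means of the two halves of its responses, and set
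> $$w=\psi\Big(\frac{\bar y'+\bar y''}2\Big)-\frac{\psi(\bar y')+\psi(\bar y'')}2 .$$
> 3. Let $\widehat\Theta_\ell$ be the matrix Catoni estimator (Lemma A.2) of the matrices $wA_X$, with variance parameter $C_\mu4^{-\ell}D(\pi)$ and failure probability $\delta2^{-\ell-1}$.
>
> Return $\widehat\Theta=\sum_\ell\widehat\Theta_\ell$.

> **Theorem 5.1 (No Burn-In).** Let $N\ge4$ and $\delta\in(0,1/2)$. Algorithm 2 uses at most $N$ pulls. For $\Theta_\star$ of any rank, with probability at least $1-\delta$,
> $$\|\widehat\Theta-\Theta_\star\|_{\rm op}\lesssim\sqrt{\frac{D(\pi)}N\log\frac{d_1+d_2}\delta}.$$

The proof is in Appendix E. The scheme is nonadaptive and every pull has marginal law $\pi$, so it collects no more Fisher information than independent sampling. In the range of Theorem 4.2(a), its squared error is nevertheless smaller by a factor of order at least $r^{1-a}/\log d$. Thus no function of the Fisher information alone describes the minimax operator-norm error before the burn-in.

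### 5.2 Bilinear Dueling Bandits

In this model (Lee et al., 2026), the learner selects two items $\phi_t,\phi_t'$ from a compact set $\mathcal A\subset\mathbb R^d$. The first wins with probability $\mu(\phi_t^\top\Theta_\star\phi_t')$, where $\Theta_\star$ is skew-symmetric and $\mu(z)+\mu(-z)=1$. The Borda score and regret are
$$
B(\phi):=\mathbb E_{\phi'\sim\mathrm{Unif}(\mathcal A)}\,\mu(\phi^\top\Theta_\star\phi'),\qquad \mathrm{Reg}^B(T):=\sum_{t=1}^T\Big(\max_\phi B(\phi)-\frac{B(\phi_t)+B(\phi_t')}2\Big).
$$

> **Theorem 5.2 (Minimax Borda Regret).** Suppose Assumption 1 holds for the arms $\phi\phi'^\top$.
>
> (a) For every $\mathcal A$, every $T$ and every $\delta\in(0,1/2)$, an explore-then-commit algorithm has $\mathrm{Reg}^B(T)\lesssim(dT)^{2/3}\log^{1/3}(2d/\delta)$ with probability at least $1-\delta$.
>
> (b) For $d\ge4$, there is a finite subset $\mathcal A$ of the unit ball on which every algorithm has $\mathbb E\,\mathrm{Reg}^B(T)\gtrsim\min\{T,(dT)^{2/3}\}$ for some $\Theta_\star$ of rank two.

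*Proof Sketch.* The score is maximized over one item but averaged over the other. We therefore draw the first item from a G-optimal design and the second uniformly, and apply Theorem 5.1 after whitening each side. For the lower bound, we adapt the idea of Wu et al. (2024) that informative duels must involve bad items. See Appendix F. ∎

For items in the unit ball, the arms $\phi\phi'^\top$ have Frobenius norm at most one. Proposition 3.1 of Lee et al. then gives $\mathrm{GL}_{\min}\gtrsim d^3$, so their regret bound is of order at least $dT^{2/3}$ for bounded logits. (The order $d^{2/3}$ that they quote for the unit ball uses the whole operator-norm ball as the arm-set, which duels do not provide.) Theorem 5.2 saves a factor $d^{1/3}$ and holds at every horizon.

## 6 CONCLUSION

A nonlinear link has a statistical cost that the Fisher information does not capture. Under uniform sampling, it delays the rank-free rate to about $\min\{r^2d,d^2\}$ samples for incoherent matrices and about $d^2$ samples for bounded ones. Repeating arms removes this cost.

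Several questions remain open. We do not know a polynomial-time estimator that matches Theorem 3.1. For $r>\sqrt d$, we determine the logistic burn-in but not the incoherent rate below it. The instances in Theorem 4.1 have singular values at the noise level, so well-conditioned matrices may be easier. Finally, the constants in Section 5 depend on the worst-case curvature, so the optimal curvature dependence of the Borda regret is not settled here.

## References

- Banks, Moore, Vershynin, Verzelen and Xu (2018). Information-theoretic bounds and phase transitions in clustering, sparse PCA, and submatrix localization. *IEEE Trans. Inf. Theory*.
- Blanchet and Glynn (2015). Unbiased Monte Carlo for optimization and functions of expectations via multi-level randomization. *Winter Simulation Conference*.
- Bollobás and Nikiforov (2004). Hermitian matrices and graphs: singular values and discrepancy. *Discrete Math.*
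- Cai and Guo (2017). Confidence intervals for high-dimensional linear regression: minimax rates and adaptivity. *Ann. Statist.*
- Chang and Kuchibhotla (2026). Sharp debiasing for smooth functional estimation in Banach spaces. arXiv:2604.01470.
- Chen and Li (2024). A note on entrywise consistency for mixed-data matrix completion. *JMLR*.
- Cui and Xu (2026). Convexity in disguise: a theoretical framework for nonconvex low-rank matrix estimation. arXiv:2605.05446.
- Davenport, Plan, van den Berg and Wootters (2014). 1-bit matrix completion. *Inf. Inference*.
- Gail, Wieand and Piantadosi (1984). Biased estimates of treatment effect in randomized experiments with nonlinear regressions and omitted covariates. *Biometrika*.
- Giles (2008). Multilevel Monte Carlo path simulation. *Oper. Res.*
- Jang, Zhang and Jun (2024). Efficient low-rank matrix estimation, experimental design, and arm-set-dependent low-rank bandits. *ICML*.
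- Kiefer and Wolfowitz (1960). The equivalence of two extremum problems. *Canad. J. Math.*
- Klopp, Lafond, Moulines and Salmon (2015). Adaptive multinomial matrix completion. *Electron. J. Stat.*
- Koltchinskii, Lounici and Tsybakov (2011). Nuclear-norm penalization and optimal rates for noisy low-rank matrix completion. *Ann. Statist.*
- Lee, Jang, Jun, Vojnović and Yun (2026). GL-LowPopArt: a nearly instance-wise minimax-optimal estimator for generalized low-rank trace regression. *AISTATS*. arXiv:2506.03074.
- Lepski, Nemirovski and Spokoiny (1999). On estimation of the $L_r$ norm of a regression function. *Probab. Theory Relat. Fields*.
- Li, Simchi-Levi and Sun (2026). LLM evaluation as tensor completion: low rank structure and semiparametric efficiency. arXiv:2604.05460.
- Lin, Su, Mou, Ding and Wainwright (2024). When is it worthwhile to jackknife? Breaking the quadratic barrier for Z-estimators. arXiv:2411.02909.
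- Lounici (2011). Optimal spectral norm rates for noisy low-rank matrix completion. Preprint.
- Minsker (2018). Sub-Gaussian estimators of the mean of a random matrix with heavy-tailed entries. *Ann. Statist.*
- Pisier (1986). Probabilistic methods in the geometry of Banach spaces. *Lecture Notes in Math.* 1206.
- Tropp (2015). An introduction to matrix concentration inequalities. *Found. Trends Mach. Learn.*
- Tsybakov (2009). *Introduction to Nonparametric Estimation*. Springer.
- Vershynin (2012). Introduction to the non-asymptotic analysis of random matrices. In *Compressed Sensing*. Cambridge University Press.
- Vershynin (2018). *High-Dimensional Probability*. Cambridge University Press.
- Wu, Jin, Di, Lou, Farnoud and Gu (2024). Borda regret minimization for generalized linear dueling bandits. *ICML*.
- Wu and Yang (2016). Minimax rates of entropy estimation on large alphabets via best polynomial approximation. *IEEE Trans. Inf. Theory*.

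## A STANDARD TOOLS

In the first two lemmas, $W_1,\dots,W_n$ are i.i.d. $d_1\times d_2$ matrices with $\max\{\|\mathbb EW_1W_1^\top\|_{\rm op},\|\mathbb EW_1^\top W_1\|_{\rm op}\}\le\sigma^2$, and $x=\log(2(d_1+d_2)/\delta)$.

**Lemma A.1 (Tropp, 2015, Theorem 6.1.1).** If $\|W_1\|_{\rm op}\le b$, then $\|\sum_t(W_t-\mathbb EW_t)\|_{\rm op}\le C(\sigma\sqrt{nx}+bx)$ with probability at least $1-\delta$.

**Lemma A.2 (Minsker, 2018, Corollary 3.1).** The matrix Catoni estimator, computed from the $W_t$, $\sigma^2$ and $\delta$, is within $\sigma\sqrt{2x/n}$ of $\mathbb EW_1$ in operator norm with probability at least $1-\delta$.

**Lemma A.3 (Maurey–Pisier; Pisier, 1986, Theorem 2.2).** Let $F$ be $C^1$ and Lipschitz on $\mathbb R^k$, and let $g,\gamma$ be independent standard Gaussian vectors. If $\mathbb EF(g)=0$, then $\mathbb Ee^{F(g)}\le\mathbb E\exp(\frac\pi2\langle\nabla F(g),\gamma\rangle)$.

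**Lemma A.4 (Vershynin, 2012, Theorem 5.39).** Let an $m\times k$ matrix have independent rows with identity second moment and sub-Gaussian norm bounded by a universal constant. If $k\le cm$, then all its singular values lie in $[\sqrt m/2,2\sqrt m]$ with probability at least $1-2e^{-cm}$.

## B PROOF OF THEOREM 3.1 – ERROR BOUND OF `Rect-LowPopArt`

### B.1 Two Lemmas

> **Lemma B.1.** Let $\mathcal F$ be fixed, and let $\hat f$ be the fit on $R$ from $n$ samples. With probability at least $1-\delta'$,
> $$\|\hat f-\Theta_\star\|_R^2\lesssim\min_{f\in\mathcal F}\|f-\Theta_\star\|_R^2+q^{-1}\log(2|\mathcal F|/\delta').$$

*Proof.* Let $Z_t(f)$ be the squared loss of $f$ minus that of $\Theta_\star$ on sample $t$, set to zero outside $R$. Its mean is $e(f)=d^{-2}\|\mu(f)-\mu(\Theta_\star)\|_R^2$. Also $|Z_t(f)|\le2$ and $\mathbb EZ_t(f)^2\le4e(f)$. Put $x=\log(2|\mathcal F|/\delta')$. By Bernstein's inequality and a union bound, with probability at least $1-\delta'$,
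$$\Big|\frac1n\sum_tZ_t(f)-e(f)\Big|\le\frac{e(f)}2+\frac{Cx}n\qquad\text{for all }f\in\mathcal F.$$
Hence $e(\hat f)\le3\min_fe(f)+4Cx/n$. Multiply by $d^2$ and use that $\mu$ is bi-Lipschitz. ∎

The next lemma is a standard discrepancy bound (cf. Bollobás and Nikiforov, 2004).

> **Lemma B.2.** If $E\in\mathbb R^{d\times d}$ is entrywise nonnegative and $\sum_{S\times T}E_{ij}\le b\sqrt{|S||T|}$ for all rectangles, then $\|E\|_{\rm op}\le b(1+\log d)$.

*Proof.* It suffices to bound $x^\top Ey$ for nonnegative unit vectors. Sort $x$ as $x_{(1)}\ge\dots\ge x_{(d)}\ge x_{(d+1)}=0$, and let $S_k$ index its $k$ largest coordinates. Then $x=\sum_k(x_{(k)}-x_{(k+1)})\mathbf 1_{S_k}$, and by Cauchy–Schwarz,
$$\sum_k(x_{(k)}-x_{(k+1)})\sqrt k=\sum_kx_{(k)}(\sqrt k-\sqrt{k-1})\le\Big(\sum_{k\le d}\frac1k\Big)^{1/2}.$$
Expand $y$ in the same way and apply the hypothesis term by term. ∎

### B.2 Stage I

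Consider the $a\times b$ matrices of rank at most $k$ and Frobenius norm at most $d$, where $a,b\le d\le N$. By discretizing two factors, any subset of them has a $1/(2N)$-net of log-cardinality at most $Ck(a+b)\log N$. Lemma B.1 therefore gives, with probability at least $1-\delta/4$,
$$\|\Theta_1-\Theta_\star\|_F^2\lesssim rd\Lambda/q.\tag{B.1}$$
This step does not use incoherence. We condition on the first part of the sample and assume (B.1).

**Approximation.** Let $E=\Theta_\star(I-VV^\top)=(\Theta_\star-\Theta_1)(I-VV^\top)$. Then $\|E\|_F\le d$ and $\|E\|_F^2\lesssim rd\Lambda/q$. Let $U$ be an orthonormal basis of the column space of $\Theta_\star$. Since $E=UU^\top E$,
$$(\Theta_\star)_S=(\Theta_\star V)_SV^\top+U_SU^\top E.$$
Let $U_S^{(k)}$ be the best rank-$k$ approximation of $U_S$. By incoherence,
$$\|U_S-U_S^{(k)}\|_{\rm op}^2\le\frac{\|U_S\|_F^2}{k+1}\le\frac{\nu r|S|}{d(k+1)}.$$
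Take $A=(\Theta_\star V)_S$, and let $M$ consist of the columns of $U_S^{(k)}U^\top E$ indexed by $T$. Both have Frobenius norm at most $d$. Passing to the net costs $1/N$, and clipping cannot increase the distance to $\Theta_\star$. Hence
$$\min_{f\in\mathcal F(S,T,k)}\|f-\Theta_\star\|_{S\times T}^2\lesssim\frac{\nu r^2|S|}{k+1}\cdot\frac\Lambda q,\qquad\log|\mathcal F(S,T,k)|\lesssim(r|S|+k|T|)\Lambda.$$

**Union bound.** Give each row or column fit the failure probability $\delta/(8d)$. Give each rectangle fit the failure probability $(\delta/8)(2d)^{-|S|-|T|}$. Since $\sum_{S\ne\emptyset}(2d)^{-|S|}\le e^{1/2}-1<1$, the total over both orientations is at most $\delta/2$.

By Lemma B.1, each row or column fit has squared error $\lesssim\nu r^2\Lambda/q$. A rectangle fit has $k\ge1$, so its confidence term $O(|T|\Lambda)$ is absorbed by $k|T|\Lambda$. Its squared error is therefore at most a constant times
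$$\Big(\frac{\nu r^2|S|}{k+1}+r|S|+k|T|\Big)\frac\Lambda q\le3r\sqrt{\nu|S||T|}\,\frac\Lambda q,$$
where we used $k\le r\sqrt{\nu|S|/|T|}<k+1$.

Thus $\Theta_\star$ is feasible in step 4 when $C_\mu$ is large enough. By the triangle inequality, $\Delta=\Theta_0-\Theta_\star$ satisfies $\|\Delta\|_R^2\le4\beta$ for every fit. In particular,
$$\max_i\sum_j\Delta_{ij}^2+\max_j\sum_i\Delta_{ij}^2\lesssim\nu r^2\Lambda/q.\tag{B.2}$$
If $|T|>\nu r^2|S|$, then summing (B.2) over the rows in $S$ gives
$$\|\Delta\|_{S\times T}^2\lesssim\nu r^2|S|\Lambda/q\le r\sqrt{\nu|S||T|}\,\Lambda/q.$$
The case $|S|>\nu r^2|T|$ is symmetric, and all other rectangles were fitted. So this bound holds for every rectangle, and Lemma B.2 yields
$$\|\Delta\circ\Delta\|_{\rm op}\lesssim\sqrt\nu\,r\Lambda\log(2d)/q.\tag{B.3}$$

### B.3 Stage II

Condition on the first two parts of the sample. By Taylor's theorem,
$$\big|(\mathbb E\widehat\Theta-\Theta_\star)_{ij}\big|=\Big|\Delta_{ij}+\frac{\mu((\Theta_\star)_{ij})-\mu((\Theta_0)_{ij})}{\dot\mu((\Theta_0)_{ij})}\Big|\lesssim\Delta_{ij}^2 .$$
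Entrywise domination by a nonnegative matrix implies domination in operator norm. So (B.3) bounds the bias.

Let $W_t$ be the summands in step 5, including the factor $1/q$. Then $\|W_t\|_{\rm op}\lesssim1/q$. Since $\mu$ and $1/\dot\mu$ are Lipschitz,
$$\mathbb E\Big[\Big(\frac{y_t-\mu((\Theta_0)_{ij})}{\dot\mu((\Theta_0)_{ij})}\Big)^2\,\Big|\,(i_t,j_t)=(i,j)\Big]\le\frac2{I((\Theta_\star)_{ij})}+C_\mu\Delta_{ij}^2 .$$
The matrices $n\mathbb EW_tW_t^\top$ and $n\mathbb EW_t^\top W_t$ are diagonal. Their entries are $1/q$ times the row sums and column sums of these second moments. By (B.2), both have norm at most
$$2\,\mathrm{GL}_\star/n+C_\mu\nu r^2\Lambda/q^2 .$$
Lemma A.1, with failure probability $\delta/4$, now gives
$$\|\widehat\Theta-\mathbb E\widehat\Theta\|_{\rm op}\le C\sqrt{\mathrm{GL}_\star\log(2d/\delta)/n}+C_\mu\sqrt\nu\,r\Lambda/q .$$
Adding the bias proves the theorem. ∎

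## C PROOF OF THEOREM 4.1 – LOWER BOUND FOR INCOHERENT MATRICES

The classes increase with $r$, so we may assume $r\le\sqrt d$. Below, $o(1)$ refers to $d\to\infty$, and $q=N/d^2$. We use the following form of Fano's inequality.

> **Lemma C.1.** Let $s$ be uniform on $\{0,1\}^d$, and let the data have law $P_s$. Suppose that some $Q$ satisfies $D_{\rm KL}(P_s\|Q)\le d/100+1$ for all $s$. Then, for large $d$, every decoder satisfies $\mathbb P(d_H(\hat s,s)\le d/4)\le1/10$.

*Proof.* If the data had law $Q$, independently of $s$, the event would have probability at most $e^{-d/8}$ by Hoeffding's inequality. By data processing, its actual probability is at most $(d/100+1+\log2)/(d/8)$. ∎

Note also that if $\|\hat u-s\|_2\le\sqrt d/4$, then rounding $\hat u$ gives $d_H(\hat s,s)\le d/4$.

**The first term.** Take $\Theta_{ij}=\eta(2s_j-1)$, with $\eta$ a small multiple of $\sqrt{d/N}$. This matrix lies in $\mathcal I_{1,1}$. Its divergence from the law under $\Theta=0$ is at most $C_\mu N\eta^2\le d/100$. An estimate with error at most $\eta d/2$ recovers the vector of column means within $\eta\sqrt d/2$, and hence $s$ within $\sqrt d/4$. Lemma C.1 gives $\varepsilon_N\ge\eta d/2\gtrsim\sqrt{d^3/N}$.

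If $N\ge r^2d$, this term dominates and we are done. From now on, $rd\log d\le N<r^2d$. In particular, $r>\log d$.

### C.1 The Prior

Choose $\theta_0\in(-1,1)$ with $\ddot\mu(\theta_0)\ne0$, and put $p_0=\mu(\theta_0)$. Extend $\mu$ to a $C^2$ function $\mathbb R\to(0,1)$ with bounded first and second derivatives. Let $Z\sim\mathcal N(0,1)$. As $\alpha\to0$, uniformly over $|t|\le C_\mu\alpha^2$,
$$\mathbb E\mu(\theta_0+t+\alpha Z)=p_0+\dot\mu(\theta_0)t+\tfrac12\ddot\mu(\theta_0)\alpha^2+o(\alpha^2).$$
By the intermediate value theorem, for every small $\alpha$ there is a $t$ with
$$\mathbb E\mu(\theta_0+t+\alpha Z)=p_0,\qquad|t|\asymp\alpha^2.\tag{C.1}$$

Put $k=r-1$ and $\alpha^2=\tau kd/N$, where $\tau=\tau(\mu)>0$ is a sufficiently small constant. Our range of $N$ gives
$$\tau/(2\sqrt d)\le\alpha^2\le\tau/\log d.\tag{C.2}$$
Draw the following independently:

- $s$, uniform on $\{0,1\}^d$;
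- $G\in\mathbb R^{d\times k}$, with i.i.d. rows $g_i\sim\mathcal N(0,I_k)$;
- $H\in\mathbb R^{d\times k}$, with i.i.d. rows $h_j$ uniform on the unit sphere, conditioned on $\mathcal E=\{\|\sqrt kH\|_{\rm op}\le2\sqrt d\}$.

By Lemma A.4, $\mathbb P(\mathcal E)=1-o(1)$. Define
$$\Theta_{ij}=\theta_0+s_j\big(t+\alpha\langle g_i,h_j\rangle\big).$$

**Membership.** We check that $\Theta\in\mathcal I_{r,\nu_0}$ with probability $1-o(1)$. Conditioning on $\mathcal E$ changes probabilities by $o(1)$, so we may ignore it here.

Each $\langle g_i,h_j\rangle$ is standard Gaussian, so all of them are at most $3\sqrt{\log d}$ in absolute value with probability $1-o(1)$. By (C.2), the entries then lie in $[-1,1]$.

The column space lies in the span of the $d\times r$ matrix $[\mathbf 1\ G]$, so the rank is at most $r$. With probability $1-o(1)$, this matrix has least singular value at least $\sqrt d/2$ (Lemma A.4) and squared row norms at most $Cr$ (since $r>\log d$). The projection onto its span therefore has diagonal entries at most $Cr/d$. The same bound holds for every subspace of that span.

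With probability $1-o(1)$, the support of $s$ and its complement both have size at least $d/3$. The row space lies in the orthogonal sum of the span of $\mathbf 1-s$ and the span of $\mathrm{diag}(s)[\mathbf 1\ \sqrt kH]$. The first projection has diagonal entries at most $3/d$. The preceding argument bounds those of the second by $Cr/d$.

### C.2 The Data Do Not Reveal $s$

Let $P_s$ be the law of the data given $s$, with $G$ and $H$ integrated out. Let $Q$ be the law under which all responses are $\mathrm{Ber}(p_0)$.

> **Lemma C.2.** If $\tau$ is small enough, then for every $s$,
> $$1+\chi^2(P_s\|Q)\le\mathbb P(\mathcal E)^{-2}\exp\big(C_\mu\tau^2(d+k^2)\big).$$

*Proof.* Let $f(z)=(\mu(\theta_0+t+\alpha z)-p_0)/\sqrt{p_0(1-p_0)}$. By (C.1), $\mathbb Ef(Z)=0$. Also $|\dot f|\le L\alpha$ for some $L=L(\mu)$.

*Step 1: reduction to one row.* Let $(\tilde G,\tilde H)$ be an independent copy of $(G,H)$. Integrating the product of the two likelihood ratios under $Q$ gives
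$$1+\chi^2(P_s\|Q)=\mathbb E\Big[\Big(1+\frac1{d^2}\sum_{i,j}s_jf(\langle g_i,h_j\rangle)f(\langle\tilde g_i,\tilde h_j\rangle)\Big)^N\Big].$$
The base is nonnegative, being an inner product of likelihood ratios, so we may use $(1+x)^N\le e^{Nx}$. Given $H$ and $\tilde H$, the rows are i.i.d. Thus
$$1+\chi^2(P_s\|Q)\le\mathbb E_{H,\tilde H}\Big[\big(\mathbb E_{g,\tilde g}\,e^{qY}\big)^d\Big],\qquad Y=\sum_js_jf(\langle g,h_j\rangle)f(\langle\tilde g,\tilde h_j\rangle).\tag{C.3}$$

*Step 2: linearization.* Fix $H,\tilde H\in\mathcal E$. Since $\|h_j\|_2=1$, the variable $Y$ has mean zero in $g$ for every $\tilde g$. Lemma A.3 lets us replace it by
$$\frac\pi2\sum_js_j\dot f(\langle g,h_j\rangle)\langle\gamma,h_j\rangle f(\langle\tilde g,\tilde h_j\rangle).$$
For every $(g,\gamma)$, this has mean zero in $\tilde g$, so Lemma A.3 applies again. Let $A\in\mathbb R^{d\times k}$ have rows
$$a_j=s_j\frac{\dot f(\langle g,h_j\rangle)}{L\alpha}\sqrt k\,h_j,$$
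and define $\tilde A$ likewise from $(\tilde g,\tilde H)$. Since $q\alpha^2/k=\tau/d$, we obtain
$$\mathbb E_{g,\tilde g}\,e^{qY}\le\mathbb E\exp(\gamma^\top M\tilde\gamma),\qquad M=\frac{\pi^2L^2\tau}{4d}A^\top\tilde A,$$
where $\gamma,\tilde\gamma$ are standard Gaussian vectors independent of each other and of everything else.

On $\mathcal E$, both $\|A\|_{\rm op}$ and $\|\tilde A\|_{\rm op}$ are at most $2\sqrt d$. Hence $\|M\|_{\rm op}\le\pi^2L^2\tau\le1/2$, and
$$\mathbb E_{\gamma,\tilde\gamma}\exp(\gamma^\top M\tilde\gamma)=\det(I-M^\top M)^{-1/2}\le\exp(\|M\|_F^2).$$
Insert this into (C.3). Move the $d$-th power inside the expectation by Jensen's inequality, and remove the conditioning. With $u=14L^4\tau^2/d$, this gives
$$1+\chi^2(P_s\|Q)\le\mathbb P(\mathcal E)^{-2}\,\mathbb E\Big[\mathbb 1[H\in\mathcal E]\exp\Big(\frac u2\|A^\top\tilde A\|_F^2\Big)\Big],\tag{C.4}$$
where $H$ and $\tilde H$ now have independent rows.

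*Step 3: averaging over columns.* Fix $g$, $\tilde g$ and $H\in\mathcal E$, so that only $\tilde H$ is random. The rows of $\tilde A$ are independent and satisfy $|\langle\tilde a_j,x\rangle|\le\sqrt k|\langle\tilde h_j,x\rangle|$ for all $x$. Consequently $\|\mathbb E\tilde a_j\|_2\le1$, and the rows are sub-Gaussian with a universal constant. So $\tilde A^\circ=\tilde A-\mathbb E\tilde A$ satisfies $\mathbb E\exp\langle W,\tilde A^\circ\rangle\le\exp(C\|W\|_F^2)$ for every matrix $W$. Moreover,
$$\tfrac12\|A^\top\tilde A\|_F^2\le\|A\|_{\rm op}^2\|\mathbb E\tilde A\|_F^2+\|A^\top\tilde A^\circ\|_F^2\le4d^2+\|A^\top\tilde A^\circ\|_F^2 .$$
Let $\Gamma$ be an independent $k\times k$ standard Gaussian matrix. Then
$$\mathbb E\exp(u\|A^\top\tilde A^\circ\|_F^2)=\mathbb E\exp\big(\sqrt{2u}\,\langle A\Gamma,\tilde A^\circ\rangle\big)\le\mathbb E\exp(2Cu\|A\Gamma\|_F^2)=\det(I-4CuA^\top A)^{-k/2}.$$
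For small $\tau$, we have $4Cu\|A\|_{\rm op}^2\le1/2$. The last expression is therefore at most $\exp(4Cuk\|A\|_F^2)\le\exp(4Cudk^2)$. So the expectation in (C.4) is at most $\exp(4ud^2+4Cudk^2)$, as claimed. ∎

Since $k^2\le d$ and $D_{\rm KL}\le\log(1+\chi^2)$, the hypothesis of Lemma C.1 holds for small $\tau$ and large $d$.

### C.3 An Accurate Estimator Would Reveal $s$

With $\bar g=d^{-1}\sum_ig_i$, the vector of column means is
$$d^{-1}\Theta^\top\mathbf 1=\theta_0\mathbf 1+ts+\alpha\,\mathrm{diag}(s)H\bar g .$$
Since $\mathbb E\|H\bar g\|_2^2=1$, we have $\|H\bar g\|_2\le10$ with probability at least $0.99$. Suppose also that $\|\widehat\Theta-\Theta\|_{\rm op}\le|t|d/8$. Then $\hat u=(d^{-1}\widehat\Theta^\top\mathbf 1-\theta_0\mathbf 1)/t$ satisfies
$$\|\hat u-s\|_2\le\frac{\sqrt d}8+\frac{10\alpha}{|t|}\le\frac{\sqrt d}4$$
for large $d$, because $\alpha/|t|\lesssim1/\alpha\lesssim d^{1/4}$ by (C.1) and (C.2).

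An estimator that reaches this accuracy with probability $4/5$ throughout $\mathcal I_{r,\nu}$ would thus give $d_H(\hat s,s)\le d/4$ with probability at least $0.79-o(1)$. This contradicts Lemma C.1. Hence $\varepsilon_N\ge|t|d/8\gtrsim rd^2/N$. ∎

## D PROOF OF THEOREM 4.2 – BOUNDED MATRICES

The upper bound in (a) is (B.1).

### D.1 Lower Bound in (a)

Let $m$ be the largest odd integer not exceeding $(a/6)\log r$. For large $r$, we have $m\ge(a/7)\log r$.

**Two priors.** Put $p_l=\frac12+\frac l{5m}$ for $l=0,\dots,m$. Their logits lie in $[0,1]$. Let $\rho_0$ and $\rho_1$ give mass $2^{1-m}\binom ml$ to $p_l$ for even and odd $l$, respectively. By the mean value theorem for finite differences, every smooth $\varphi$ satisfies
$$\mathbb E_{\rho_1}\varphi-\mathbb E_{\rho_0}\varphi=2^{1-m}(5m)^{-m}\varphi^{(m)}(\zeta)\qquad\text{for some }\zeta\in[0.5,0.7].$$
So the priors have the same moments of order less than $m$. For odd $m$,
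$$\mathrm{logit}^{(m)}(p)=(m-1)!\,\big(p^{-m}+(1-p)^{-m}\big)\ge(m-1)!\,2^{m+1}.$$
Using $m!\ge(m/e)^m$, the mean logits of the two priors differ by
$$\omega\ge\frac4m(5e)^{-m}\ge e^{-3m}\ge r^{-a/2}.$$

**The matrix.** Let $b=\max\{1,\lfloor d^2/N\rfloor\}$, so that $rb\le d$ and $b\ge d^2/(2N)$. Split the first $rb$ rows into $r$ groups of size $b$, and set the other rows to zero. A *cell* is the intersection of a group and a column. Draw independent fair bits $s_j$. For each cell of column $j$, independently draw $p\sim\rho_{s_j}$ and set all its entries to $\mathrm{logit}(p)$. The resulting matrix lies in $\mathcal B_r$.

**Hidden columns.** The number of samples in a cell is binomial with mean $\lambda=Nb/d^2\le\max\{1,c_a\log r\}$. Choose $c_a$ and $r_a$ so that $e\lambda/m\le e^{-14/a}$. The probability that some cell of column $j$ receives at least $m$ samples is then at most $r(e\lambda/m)^m\le1/r$.

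Condition on sampling locations for which this does not happen. The likelihood of each cell of column $j$ is a polynomial in $p$ of degree less than $m$. So the law of the data does not depend on $s_j$. Every guess of $s_j$ is therefore wrong with probability at least $(1-1/r)/2$.

**The error.** Let $x_j$ and $\hat x_j$ be the means of column $j$ of $\Theta$ and $\widehat\Theta$ over the first $rb$ rows. Given $s_j$, the variance of $x_j$ is at most $1/(4r)$. By Chebyshev's inequality, $x_j$ is within $\omega/4$ of the mean logit of $\rho_{s_j}$, except with probability $4r^{a-1}$. If also $|\hat x_j-x_j|<\omega/4$, then the mean logit nearer to $\hat x_j$ identifies $s_j$. Thus, for large $r$,
$$\mathbb P(|\hat x_j-x_j|\ge\omega/4)\ge\frac{1-1/r}2-4r^{a-1}\ge0.45 .$$
With probability at least $(0.45-0.25)/0.75>1/5$, this event occurs for at least $d/4$ columns. Testing against the normalized indicator of the first $rb$ rows then gives
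$$\|\widehat\Theta-\Theta\|_{\rm op}^2\ge rb\sum_j(\hat x_j-x_j)^2\ge\frac{rbd\,\omega^2}{64}\ge\frac{r^{1-a}d^3}{128N}.\qquad∎$$

### D.2 Proof of (b)

Put $m=\lceil N/(2d^2)\rceil$ and $J=\lceil\log_2N\rceil$. If $C$ is large, then $J\le m$. By Chernoff's bound, every entry is sampled at least $m$ times with probability at least $0.99$. We condition on such sampling locations.

For an entry $\theta$, the signs $2y-1$ have mean $x=\tanh(\theta/2)$, with $|x|<1/2$ and $\theta=\sum_{k\text{ odd}}2x^k/k$. For odd $k\le J$, estimate $x^k$ by averaging the products of $k$ signs over $\lfloor m/k\rfloor$ disjoint blocks. Substitute these averages into the truncated series.

The resulting estimate has bias $O(2^{-J})=O(1/N)$. By Hoeffding's lemma and the triangle inequality, its centered sub-Gaussian norm is at most $C\sum_{k\le J}k^{-1}\sqrt{k/m}\lesssim\sqrt{J/m}$.

A $d\times d$ matrix with independent centered entries of sub-Gaussian norm at most $\sigma$ has operator norm at most $C\sigma\sqrt d$ with probability at least $0.99$ (Vershynin, 2018, Theorem 4.4.5). The total error is therefore $\lesssim\sqrt{dJ/m}+d/N\lesssim\sqrt{d^3\log N/N}$. ∎

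## E PROOF OF THEOREM 5.1 – ERROR BOUND OF `Rep-LowPopArt`

The number of pulls is $\sum_\ell n_\ell2^\ell\le\frac N4\sum_{\ell\ge0}2^{-\ell/2}<N$. Let $L$ be the last level. Then $2^{-L}\lesssim N^{-2/3}$, and $n_\ell\ge N2^{-3\ell/2}/8$ for $\ell\le L$. Write $w_\ell$ for the statistic $w$ at level $\ell$.

**Fluctuation.** The variable $w_0$ is bounded, and $|w_\ell|\lesssim(\bar y'-\bar y'')^2$ for $\ell\ge1$. A mean of $m$ responses to the same arm has fourth central moment at most $3K/m^2$. Hence $\mathbb E[w_\ell^2\mid X]\le C_\mu4^{-\ell}$, which justifies the variance parameter in step 3. By Lemma A.2 and a union bound, with probability at least $1-\delta$,
$$\sum_{\ell\le L}\|\widehat\Theta_\ell-\mathbb E[w_\ell A_X]\|_{\rm op}\lesssim\sqrt{\frac{D(\pi)}N}\sum_{\ell\ge0}2^{-\ell/4}\sqrt{\ell+\log\frac{d_1+d_2}\delta}\lesssim\sqrt{\frac{D(\pi)}N\log\frac{d_1+d_2}\delta}.$$

**Bias.** The sum $\sum_{\ell\le L}\mathbb E[w_\ell\mid X]$ telescopes to $\mathbb E[\psi(\bar y)\mid X]$, where $\bar y$ is a mean of $2^L$ responses. By Taylor's theorem, this equals $\langle X,\Theta_\star\rangle+b(X)$ with $\|b\|_\infty\lesssim2^{-L}$. By the definition of $A_X$, we have $\mathbb E[\langle X,\Theta_\star\rangle A_X]=\Theta_\star$. For unit vectors $u,v$,
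$$|u^\top\mathbb E[b(X)A_X]v|\le\|b\|_\infty\big(u^\top\mathbb E[A_XA_X^\top]u\big)^{1/2}\lesssim N^{-2/3}\sqrt{D(\pi)} .$$
This is dominated by the fluctuation. ∎

## F PROOF OF THEOREM 5.2 – MINIMAX BORDA REGRET

### F.1 Upper Bound

We may assume that $\mathcal A$ spans $\mathbb R^d$. By Kiefer and Wolfowitz (1960), there is a design $\lambda$ on $\mathcal A$ whose second moment $\Sigma$ satisfies $\|a(\phi)\|_2^2\le d$ for all $\phi\in\mathcal A$, where $a(\phi)=\Sigma^{-1/2}\phi$.

Write $\phi'\sim\mathrm{Unif}(\mathcal A)$ as $\phi'=Wb$, where $b\in\mathbb R^{d'}$ has identity second moment and $d'\le d$. With $M=\Sigma^{1/2}\Theta_\star W$, we have $\phi^\top\Theta_\star\phi'=\langle ab^\top,M\rangle$.

Draw $\phi\sim\lambda$ independently of $\phi'$. The law $\pi$ of $ab^\top$ has $V(\pi)=I$ and $D(\pi)=d$. By Theorem 5.1, $N$ duels give $\|\widehat M-M\|_{\rm op}\lesssim\sqrt{d\log(2d/\delta)/N}$ with probability at least $1-\delta$.

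Let $\widehat B(\phi)=\mathbb E_b\,\mu(a(\phi)^\top\widehat Mb)$, with the argument of $\mu$ clipped to $[-1,1]$. For every $\phi\in\mathcal A$,
$$|\widehat B(\phi)-B(\phi)|\lesssim\big(\mathbb E_b(a(\phi)^\top(\widehat M-M)b)^2\big)^{1/2}\le\sqrt d\,\|\widehat M-M\|_{\rm op}.$$
In the remaining rounds, let a maximizer of $\widehat B$ duel itself. The regret is $\lesssim N+Td\sqrt{\log(2d/\delta)/N}$. Choose $N\asymp(dT)^{2/3}\log^{1/3}(2d/\delta)$. If this exceeds $T$, the claim is trivial. ∎

### F.2 Lower Bound

Let $m=d-3$ and $\eta\in(0,1/4]$. The set $\mathcal A$ has two halves:

- $2^m$ *candidates* $\phi_x=(x/(2\sqrt m),\frac12,0,0)$, with $x\in\{\pm1\}^m$;
- $2^m$ *anchors* $(0,0,\frac12,u)$, with distinct $u\in[0,\frac12]$.

For $\sigma\in\{\pm1\}^m$, let $\Theta_\sigma=\theta e^\top-e\theta^\top$, where $\theta=(4\eta\sigma/\sqrt m,2,0,0)$ and $e=(0,0,1,0)$. This matrix is skew-symmetric of rank two. Duels within either half have logit zero. A candidate $\phi_x$ has logit $\frac12+\eta\langle x,\sigma\rangle/m\in[\frac14,\frac34]$ against any anchor. Hence
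$$B(\phi_x)=\tfrac14+\tfrac12\mu\big(\tfrac12+\eta\langle x,\sigma\rangle/m\big),\qquad B(\text{anchor})\le\tfrac12 .$$
Each anchor thus has Borda gap $\gtrsim1$, and $\phi_x$ has gap $\gtrsim\eta\,d_H(x,\sigma)/m$.

Suppose that the expected regret is at most $R$ for every $\sigma$. The expected number of duels involving an anchor is then $\lesssim R$. Flipping one coordinate of $\sigma$ affects only these duels, and changes their logits by at most $2\eta/m$. By the chain rule, the laws of the history under neighboring $\sigma$ have divergence $\lesssim R\eta^2/m^2$. So either $R\gtrsim m^2/\eta^2$, or, by Pinsker's inequality, all neighboring laws are within total variation $1/2$.

In the second case, choose one of the $2T$ played items uniformly at random. Let $\hat\sigma$ be its sign vector, or the all-ones vector if it is an anchor. Assouad's lemma (Tsybakov, 2009, Theorem 2.12) gives $\mathbb E\,d_H(\hat\sigma,\sigma)\ge m/4$ for some $\sigma$. The chosen item has gap $\gtrsim\eta\,d_H(\hat\sigma,\sigma)/m$, so $R\gtrsim T\eta$.

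In both cases $R\gtrsim\min\{m^2/\eta^2,T\eta\}$. Taking $\eta=\min\{1/4,(m^2/T)^{1/3}\}$ and using $m\ge d/4$ completes the proof. ∎
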